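\documentclass[12pt]{amsart}
\usepackage{amsthm, amsmath, amssymb, mathtools}
\usepackage{hyperref}
\usepackage[top=35truemm, bottom=35truemm, left=28truemm, right=28truemm]{geometry}

\renewcommand{\epsilon}{\varepsilon}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator*{\avg}{avg}
\newcommand{\Herm}{\mathsf{Herm}}
\newcommand{\pair}[2]{\langle #1,#2\rangle}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\CQ}{\mathrm{CQ}}
\newcommand{\Cl}{\mathrm{C}}
\newcommand{\EC}{\mathrm{EC}}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}

\title[The exact privacy cost of classical simulation]{The exact privacy cost of simulating quantum mechanisms classically under local differential privacy}
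\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Let $\mathrm{CQ}_n(\varepsilon)$ be the set of $n$-tuples of density matrices with $\rho_i\le e^\varepsilon\rho_j$ for all $i,j$. Let $\mathrm{EC}_n(\varepsilon')$ be the set of $n$-tuples obtained by applying a quantum channel to the output of a classical $\varepsilon'$-differentially private mechanism. Yoshida gave upper and lower bounds on the least $\varepsilon'$ with $\mathrm{CQ}_n(\varepsilon)\subset\mathrm{EC}_n(\varepsilon')$, which differ by a factor of order $n$ as $\varepsilon\to0$. In this paper, we determine this value for all $n\ge2$ and $\varepsilon>0$. The inclusion holds if and only if
\[
\frac{n}{e^{\varepsilon'}-1}\le\max_{1\le k\le n/2}\Biggl(\frac1t\sqrt{\frac{k(n-k)}{n-1}}-k\Biggr),
\quad t=\sqrt{\frac{(n-1)(\cosh\varepsilon-1)}{1+(n-1)\cosh\varepsilon}}.
\]
A tuple built from anticommuting matrices is always the hardest to simulate. The optimal ratio $(e^{\varepsilon'}-1)/(e^\varepsilon-1)$ is of order $\sqrt n+n\min\{\varepsilon,1\}$.
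\end{abstract}

\maketitle

\section{Introduction}\label{intro}
Under local differential privacy, the owner of a private value $i\in[n]\coloneqq\{1,\ldots,n\}$ hands an analyst only a noisy message that depends on $i$ \cite{Duchi,Kairouz}.
The message may be a classical random variable or a quantum state.
Quantum messages bring no benefit when $n=2$ \cite{YH}, but they can be more useful than all classical ones of the same privacy level when $n\ge3$ \cite{Yoshida1,Nam,Yoshida2}.
One way to measure this advantage, without choosing a statistical task, is to ask how much privacy a classical mechanism must give up in order to reproduce an arbitrary quantum one.
We answer this question exactly.

\vskip1ex
\textbf{Differential privacy.}---%
We follow the notation of \cite{Yoshida1}.
Throughout, $n\ge2$ is an integer and $\epsilon>0$ is a real number.
Vectors are compared entrywise, and Hermitian matrices are compared in the positive semi-definite order.

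\begin{definition}[Classical and classical-quantum $\epsilon$-DP \cite{Duchi,YH}]
The set $\Cl_n(\epsilon)$ consists of the tuples $(p_i)_{i=1}^n$ of probability vectors with $p_i\le e^\epsilon p_j$ for all $i,j$.
The set $\CQ_n(\epsilon)$ consists of the tuples $(\rho_i)_{i=1}^n$ of density matrices with $\rho_i\le e^\epsilon\rho_j$ for all $i,j$.
Their elements are called $\epsilon$-DP and CQ $\epsilon$-DP, respectively.
Every finite dimension is allowed.
\end{definition}

\vskip1ex
\textbf{Essentially classical elements.}---%
An analyst who receives a classical message $y$ can prepare a quantum state $\sigma_y$ without help from the data owner.
The tuples that arise in this way form the following set.

\begin{definition}[Essentially classical element {\cite[Definition~1.3 and Proposition~1.9]{Yoshida1}}]\label{EC}
The set $\EC_n(\epsilon)$ consists of the tuples $\bigl(\sum_y p_i(y)\sigma_y\bigr)_{i=1}^n$, where $(p_i)_{i=1}^n\in\Cl_n(\epsilon)$ and the $\sigma_y$ are density matrices.
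Equivalently, it consists of the tuples $(\Lambda(\diag(p_i)))_{i=1}^n$, where $(p_i)_{i=1}^n\in\Cl_n(\epsilon)$ and $\Lambda$ is a completely positive and trace-preserving (CPTP) map.
\end{definition}

\vskip1ex
\textbf{Comparison of $\EC_n(\epsilon')$ and $\CQ_n(\epsilon)$.}---%
Yoshida \cite{Yoshida1} introduced
\[
\cE_n(\epsilon)=\{\epsilon'>0:\CQ_n(\epsilon)\subset\EC_n(\epsilon')\},\qquad \epsilon_{\inf}=\inf\cE_n(\epsilon).
\]
Write $R_n(\epsilon)=(e^{\epsilon_{\inf}}-1)/(e^\epsilon-1)$.
His main results \cite[Theorems~1.6 and 1.7]{Yoshida1} give
\begin{equation}\label{old}
F_n(e^\epsilon-1)\le R_n(\epsilon)\le n-1,
\end{equation}
where $F_n$ is an explicit non-decreasing function with
\[
F_n(0)=\sqrt{\frac{n(n-1)}{2\lfloor n/2\rfloor\lceil n/2\rceil}}<\sqrt2
\quad\text{and}\quad
\lim_{x\to\infty}F_n(x)=\frac{n+2}{4}.
\]
The two sides of \eqref{old} agree only for $n=2$.
He asked for tighter bounds, and left open whether $n-1$ can be lowered.

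\vskip1ex
\textbf{Main results.}---%
The following numbers are used throughout the paper:
\begin{equation}\label{ct}
\begin{gathered}
\lambda=e^\epsilon,\qquad c=\frac{1+(n-1)\cosh\epsilon}{n},\qquad q_k=\sqrt{\frac{k(n-k)}{n-1}}\quad(0\le k\le n),\\
t=\sqrt{1-\frac1c}=\frac{\lambda-1}{\sqrt{\lambda^2+1+2\lambda/(n-1)}}\in(0,1).
\end{gathered}
\end{equation}
Define $\kappa_*$ and $\epsilon_*=\epsilon_*(n,\epsilon)$ by
\begin{equation}\label{kappa}
\kappa_*=\max_{1\le k\le n/2}\Bigl(\frac{q_k}{t}-k\Bigr),\qquad e^{\epsilon_*}=1+\frac{n}{\kappa_*},
\end{equation}
where $k$ runs over integers.
Since $q_0=0$, $q_1=1$ and $q_{n-k}=q_k$, the number $\kappa_*$ is positive and is also the maximum over $0\le k\le n$.

\begin{theorem}\label{upper}
For all $n\ge2$ and $\epsilon>0$, we have $\CQ_n(\epsilon)\subset\EC_n(\epsilon_*)$.
\end{theorem}

\begin{theorem}\label{lower}
For all $n\ge2$ and $\epsilon>0$, some element of $\CQ_n(\epsilon)$ lies outside $\EC_n(\epsilon')$ for every $0<\epsilon'<\epsilon_*$.
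\end{theorem}

Together, the two theorems say that
\[
\cE_n(\epsilon)=[\epsilon_*,\infty).
\]
The next corollary expresses this in the normalization of \eqref{old}.

\begin{corollary}\label{ratio}
The ratio $R_n(\epsilon)$ has the following properties.
\begin{enumerate}
\item
For all $n\ge2$ and $\epsilon>0$,
\begin{equation}\label{closed}
R_n(\epsilon)\le\frac{n-1}{2}\biggl(1-e^{-\epsilon}+\sqrt{1+\frac{2e^{-\epsilon}}{n-1}+e^{-2\epsilon}}\biggr),
\end{equation}
with equality if $n\le3$ or $e^\epsilon\ge2$.
In particular, $R_n(\epsilon)<n-1$ for $n\ge3$.
\item
For all $n\ge2$,
\[
\lim_{\epsilon\to0}R_n(\epsilon)=(n-1)\sqrt{\frac{n}{2\lfloor n/2\rfloor\lceil n/2\rceil}}
\quad\text{and}\quad
\lim_{\epsilon\to\infty}R_n(\epsilon)=n-1.
\]
\item
$R_n(\epsilon)=\Theta(\sqrt n+n\min\{\epsilon,1\})$, with absolute implied constants.
\end{enumerate}
\end{corollary}

Thus, as $\epsilon\to0$, the true value exceeds the lower bound in \eqref{old} by the factor $\sqrt{n-1}$.
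The upper bound $n-1$ is never attained for $n\ge3$, although no smaller bound independent of $\epsilon$ is valid.

The number $\epsilon_*$ also has a meaning in optimization.
Call a real-valued function $\Phi$ of $n$ density matrices \textit{monotone} if it does not increase when one CPTP map is applied to all its arguments.
Let $S_n^\CQ(\epsilon;\Phi)$ and $S_n^\Cl(\epsilon;\Phi)$ be its suprema over $\CQ_n(\epsilon)$ and $\Cl_n(\epsilon)$, where probability vectors are identified with diagonal matrices.

\begin{corollary}\label{opt}
The inequality $S_n^\CQ(\epsilon;\Phi)\le S_n^\Cl(\epsilon';\Phi)$ holds for all monotone $\Phi$ if and only if $\epsilon'\ge\epsilon_*$.
\end{corollary}

Let us relate these results to other work.
After \cite{Yoshida1}, Nam, Park, Lee and Bae \cite{Nam} found quantum advantages in private hypothesis testing for $3\le n\le9$.
Yoshida \cite{Yoshida2} then determined the ratio of the quantum and classical optimal values as $\epsilon\to0$ for a broad class of smooth utility functions; it equals $F_n(0)^2$.
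These papers compare utilities at a common privacy level, and we know of no earlier improvement of \eqref{old}.

The tuple used for Theorem~\ref{lower} is not new.
It comes from the equi-isoclinic tight fusion frames of half-dimensional subspaces studied by Fickus, Gomez-Leos and Iverson \cite{FGI}, and mechanisms built from equi-isoclinic tight fusion frames were introduced in \cite{Yoshida2}.
Our contribution is to compute its simulation cost and, above all, to prove that no tuple costs more.

The problem is an instance of comparing the largest and smallest operator systems over polyhedral cones \cite{FNT}.
Anticommuting matrices are known to be extremal in related problems, for example for cubes \cite{PSS} and for incompatible binary measurements \cite{Designolle}.
Lemma~\ref{sos} below is in the spirit of the sum-of-squares parent measurements of \cite{Designolle}.
What distinguishes the present problem is that the constraint on $\rho_i-\rho_j$ is relative to $\rho_i+\rho_j$, which changes with the pair.

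\section{Another main result}\label{result}
We deduce Theorem~\ref{upper} from a trace inequality, which is stated here and proved in Section~\ref{proof0}.

Fix a dimension $d$.
Let $\Herm(d)$ be the space of Hermitian matrices of order $d$, and let $I$ be the identity matrix.
The symbol $\avg_i$ means $n^{-1}\sum_{i=1}^n$.
For tuples $X,Y\in\Herm(d)^n$ and $S\subset[n]$, put
\[
\bar X=\avg_i X_i,\qquad X_S=\sum_{i\in S}X_i,\qquad \pair{X}{Y}=\avg_i\Tr X_iY_i.
\]

\begin{definition}[Admissible number]
For $\kappa>0$, define the closed convex cones
\begin{align*}
\cA&=\{A\in\Herm(d)^n: A_i\le\lambda A_j\text{ for all }i,j\in[n]\},\\
\cB(\kappa)&=\{B\in\Herm(d)^n:\kappa\bar B+B_S\ge0\text{ for all }S\subset[n]\}.
\end{align*}
We call $\kappa$ admissible if $\pair{A}{B}\ge0$ for all $A\in\cA$ and $B\in\cB(\kappa)$.
\end{definition}

\begin{theorem}\label{trace}
For all $n\ge2$, $\epsilon>0$ and $d\ge1$, the number $\kappa_*$ is admissible.
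\end{theorem}

We shall use three elementary facts.
\begin{itemize}
\item
If $A\in\cA$, then $0\le\bar A\le\lambda A_i$.
The cone $\cA$ is preserved by permutations of the indices and by $A_i\mapsto TA_iT^*$ for every matrix $T$.
If $A\in\cA$ and all $A_i$ are positive definite, then $(A_i^{-1})_{i=1}^n\in\cA$.
\item
If $B\in\cB(\kappa)$, then the sets $S=\emptyset$, $\{i\}$ and $[n]\setminus\{i\}$ give
\begin{equation}\label{bounded}
\bar B\ge0,\qquad -\kappa\bar B\le B_i\le(n+\kappa)\bar B.
\end{equation}
Hence $\cB(\kappa)$ grows with $\kappa$, and every positive number below an admissible one is admissible.
\item
For invertible $T$, the substitution
\begin{equation}\label{congr}
(A_i,B_i)\mapsto\bigl(TA_iT^*,\,(T^*)^{-1}B_iT^{-1}\bigr)
\end{equation}
preserves both cones and the value $\pair{A}{B}$.
\end{itemize}

\section{Proof of Theorem~\ref{upper}}\label{proof1}
The link between Theorems~\ref{upper} and \ref{trace} is the following dual description of $\EC_n(\epsilon')$.
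The vectors $v_S$ in its proof are, up to a factor, the staircase patterns of Kairouz, Oh and Viswanath \cite{Kairouz}.

\begin{lemma}\label{dual}
Let $\epsilon'>0$ and $\kappa=n/(e^{\epsilon'}-1)$.
A tuple $\rho=(\rho_i)_{i=1}^n$ of density matrices on $\mathbb{C}^d$ lies in $\EC_n(\epsilon')$ if and only if $\pair{\rho}{B}\ge0$ for all $B\in\cB(\kappa)$.
\end{lemma}
\begin{proof}
For $S\subset[n]$, let $v_S(i)=\kappa/n+1$ if $i\in S$, and $v_S(i)=\kappa/n$ otherwise.
The ratio of these two values is $e^{\epsilon'}$.
Consider the convex cone
\[
\cK=\biggl\{\Bigl(\sum_{S\subset[n]}v_S(i)X(S)\Bigr)_{i=1}^n: X(S)\ge0\text{ for all }S\biggr\}\subset\Herm(d)^n.
\]
It is closed, because $\sum_S\Tr X(S)$ is at most $n/\kappa$ times the trace of the first component.
Since $\sum_iv_S(i)B_i=\kappa\bar B+B_S$, its dual cone is $\cB(\kappa)$.
By the separation theorem, it is enough to show that $\rho\in\cK$ if and only if $\rho\in\EC_n(\epsilon')$.

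If $\rho\in\cK$, take $p_i(S)=v_S(i)\Tr X(S)$ and density matrices $\sigma_S$ with $X(S)=(\Tr X(S))\sigma_S$.
Then $(p_i)_{i=1}^n\in\Cl_n(\epsilon')$ and $\rho_i=\sum_Sp_i(S)\sigma_S$.
Conversely, let $\rho_i=\sum_yp_i(y)\sigma_y$ with $(p_i)_{i=1}^n\in\Cl_n(\epsilon')$.
The vector $(p_i(y))_{i=1}^n$ lies in the cube $[m,e^{\epsilon'}m]^n$, where $m=\min_ip_i(y)$.
The vertices of this cube are non-negative multiples of the vectors $v_S$.
Therefore $(p_i(y)\sigma_y)_{i=1}^n\in\cK$ for each $y$, and $\rho\in\cK$.
\end{proof}

\begin{proof}[Proof of Theorem~$\ref{upper}$]
A CQ $\epsilon$-DP tuple $\rho$ on $\mathbb{C}^d$ belongs to $\cA$.
By Theorem~\ref{trace}, $\pair{\rho}{B}\ge0$ for all $B\in\cB(\kappa_*)$.
Lemma~\ref{dual} gives $\rho\in\EC_n(\epsilon_*)$.
\end{proof}

\section{Proof of Theorem~\ref{lower}}\label{proof2}
Let $m\ge1$ be an integer with $2m+1\ge n-1$, and let $d=2^m$.
Tensor products of Pauli matrices provide traceless Hermitian unitaries $\gamma_1,\ldots,\gamma_{n-1}$ on $\mathbb{C}^d$ that anticommute pairwise.
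For $u\in\mathbb{R}^{n-1}$, the matrix $\gamma(u)=\sum_ju(j)\gamma_j$ satisfies $\gamma(u)^2=\|u\|^2I$.
Let $u_1,\ldots,u_n\in\mathbb{R}^{n-1}$ be unit vectors forming a regular simplex, so that $\sum_iu_i=0$ and $u_i\cdot u_j=-1/(n-1)$ for $i\ne j$.
Set
\begin{equation}\label{clifford}
\Gamma_i=\gamma(u_i),\qquad \rho_i=\frac{I+t\Gamma_i}{d}\quad(i\in[n]).
\end{equation}

\begin{lemma}\label{cliff}
The tuple $\rho$ in \eqref{clifford} is CQ $\epsilon$-DP, and $\Gamma_S^2=q_{|S|}^2I$ for all $S\subset[n]$.
\end{lemma}
\begin{proof}
Each $\rho_i$ is a density matrix because $0<t<1$.
For $i\ne j$, we have $\|\lambda u_j-u_i\|^2=\lambda^2+1+2\lambda/(n-1)$, so $t\|\lambda u_j-u_i\|=\lambda-1$ by \eqref{ct}.
Hence
\[
d(\lambda\rho_j-\rho_i)=(\lambda-1)I+t\gamma(\lambda u_j-u_i)\ge0.
\]
If $|S|=k$, then $\|\sum_{i\in S}u_i\|^2=k-k(k-1)/(n-1)=q_k^2$.
\end{proof}

\begin{proof}[Proof of Theorem~$\ref{lower}$]
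Let $0<\epsilon'<\epsilon_*$ and $\kappa=n/(e^{\epsilon'}-1)>\kappa_*$.
Put $\alpha=(\kappa_*+n)/(\kappa+n)<1$ and $B_i=\alpha I-\Gamma_i/t$.
For $0\le k\le n$, we have $\alpha(\kappa+k)\ge\kappa_*+k\ge q_k/t$.
By Lemma~\ref{cliff},
\[
\kappa\bar B+B_S=\alpha(\kappa+|S|)I-\Gamma_S/t\ge0
\]
for all $S$, that is, $B\in\cB(\kappa)$.
On the other hand, $\pair{\rho}{B}=\alpha-1<0$.
Lemma~\ref{dual} shows that $\rho\notin\EC_n(\epsilon')$.
\end{proof}

We now derive the two corollaries from Theorems~\ref{upper} and \ref{lower}.

\begin{proof}[Proof of Corollary~$\ref{ratio}$]
By \eqref{ct} and \eqref{kappa},
\begin{equation}\label{Rformula}
\frac{n}{R_n(\epsilon)}=\max_{1\le k\le n/2}\Bigl(q_k\sqrt{\lambda^2+1+2\lambda/(n-1)}-k(\lambda-1)\Bigr).
\end{equation}

Proof of property~1.
The term $k=1$ gives \eqref{closed}, and it is the only term if $n\le3$.
Let $\lambda\ge2$.
Then $t\ge(5+4/(n-1))^{-1/2}\ge1/3$.
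If some $k\ge2$ attained the maximum, inequality \eqref{A1} in the Appendix would give $2/(n-1)\le1-2t-t^2\le2/9$.
Then $n\ge10$ and $t\ge3/7$, so $1-2t-t^2<0$, a contradiction.

Proof of property~2.
Let $\lambda\to1$ in \eqref{Rformula}, and let $\epsilon\to\infty$ in the equality case of \eqref{closed}.

Proof of property~3.
For $\lambda\ge2$, property~1 gives $R_n(\epsilon)=\Theta(n)$.
Let $\lambda\le2$.
Then $t<1/2$, and both $t$ and $\lambda-1$ are $\Theta(\epsilon)$.
For $1\le k\le n/2$, we have $\sqrt{k/2}\le q_k\le\sqrt k$.
The upper estimate gives $\kappa_*\le\min\{\sqrt n/t,\,1/(4t^2)\}$.
The lower estimate with $k=\lfloor\min\{n/2,1/(4t^2)\}\rfloor\ge1$ gives $\kappa_*\ge(1/\sqrt2-1/2)\sqrt k/t$.
Hence $n/\kappa_*=\Theta(\sqrt n\,t+nt^2)$.
\end{proof}

\begin{proof}[Proof of Corollary~$\ref{opt}$]
A monotone $\Phi$ is at most $S_n^\Cl(\epsilon';\Phi)$ on $\EC_n(\epsilon')$, so Theorem~\ref{upper} gives sufficiency.
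For necessity, apply Theorem~\ref{lower} to the monotone function that equals $0$ on $\EC_n(\epsilon')$ and $1$ elsewhere.
\end{proof}

\section{Proof of Theorem~\ref{trace}}\label{proof0}
We use one argument when the maximum in \eqref{kappa} is attained at $k=1$, and another when it is attained at some $k\ge2$.
Both begin by converting the privacy constraints into quadratic inequalities.
For $A\in\cA$ with positive definite components, put $D_{ii}=0$ and
\begin{gather*}
D_{ij}=2(\cosh\epsilon-1)A_i-(A_i-A_j)A_j^{-1}(A_i-A_j)\quad(i\ne j),\\
D_i=\avg_jD_{ij},\qquad E_i=\avg_jD_{ji},\qquad M=\avg_jA_j^{-1}.
\end{gather*}

\begin{lemma}\label{slack}
For all $i,j$, we have $0\le D_{ji}\le\lambda D_{ij}$.
Moreover,
\begin{equation}\label{Di}
D_i=2cA_i-\bar A-A_iMA_i.
\end{equation}
\end{lemma}
\begin{proof}
For $i\ne j$, expanding the definition gives $D_{ij}=(\lambda+\lambda^{-1})A_i-A_j-A_iA_j^{-1}A_i$.
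For $i=j$, the same formula holds with $2$ in place of $\lambda+\lambda^{-1}$.
Averaging over $j$ gives \eqref{Di}.

Let $i\ne j$.
The spectrum of $X=A_j^{-1/2}A_iA_j^{-1/2}$ lies in $[\lambda^{-1},\lambda]$, so $P=(\lambda I-X)(X-\lambda^{-1}I)\ge0$.
We have $D_{ij}=A_j^{1/2}PA_j^{1/2}$ and $D_{ji}=A_j^{1/2}X^{-1}PA_j^{1/2}$, and $0\le X^{-1}P\le\lambda P$.
\end{proof}

First, we treat $k=1$.
The idea is to take an extremal pair $(A,B)$ and to test $B$ against a second element of $\cA$, made from the inverses of the $A_i$.
For $A_i=I+t\Gamma_i$, this second element is a multiple of $A$, so nothing is lost in the case that matters.

\begin{lemma}\label{second}
If $A\in\cA$ and $\bar A=I$, then the tuple
\[
A_i'=2cI-A_i-A_i^{-1}-\frac{D_i+(n-1)E_i}{n}\quad(i\in[n])
\]
also belongs to $\cA$.
\end{lemma}
\begin{proof}
Let $T_{jl}=A_j-A_l$, and let $\pi_{jl}$ be the transposition of $j$ and $l$.
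By the invariance properties of $\cA$, the tuple
\[
A_i''=\frac1{n^2}\sum_{j<l}T_{jl}A_{\pi_{jl}(i)}^{-1}T_{jl}\quad(i\in[n])
\]
belongs to $\cA$.
We show that $A''=A'$.
The definition of $D_{ij}$ gives
\begin{align*}
P_i&\coloneqq\avg_jT_{ij}A_j^{-1}T_{ij}=2(c-1)A_i-D_i,\\
Q_i&\coloneqq\avg_jT_{ij}A_i^{-1}T_{ij}=\frac{2n(c-1)}{n-1}\Bigl(I-\frac{A_i}{n}\Bigr)-E_i.
\end{align*}
Since $\bar A=I$,
\[
\frac1{n^2}\sum_{j<l}T_{jl}A_i^{-1}T_{jl}=\avg_j(A_j-I)A_i^{-1}(A_j-I)=Q_i-(A_i-I)A_i^{-1}(A_i-I).
\]
The sum defining $A_i''$ differs from this sum only in the pairs that contain $i$, and the difference is $(P_i-Q_i)/n$.
Therefore
\[
A_i''=\frac{P_i+(n-1)Q_i}{n}-(A_i-2I+A_i^{-1})=A_i'.\qedhere
\]
\end{proof}

\begin{lemma}\label{k=1}
The number $1/t-1$ is admissible.
\end{lemma}
\begin{proof}
Suppose that it is not.
We first construct an extremal pair.
For every $\kappa>0$,
\[
\pair{A}{B}=\avg_i\Tr\Bigl(A_i-\frac{\kappa}{1+\kappa}\bar A\Bigr)(B_i+\kappa\bar B).
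\]
Hence $1/(\lambda-1)$ is admissible.
From now on, let $\kappa\in(0,1/t-1]$ be the supremum of the admissible numbers.
If $B\in\cB(\kappa)$ and $\delta>0$, then $(B_i+\delta\bar B)_{i=1}^n\in\cB(\kappa/(1+\delta))$.
Letting $\delta\to0$ shows that $\kappa$ is itself admissible.
In particular, $\kappa<1/t-1$.

For each $\kappa'>\kappa$, there are $A\in\cA$ and $B\in\cB(\kappa')$ with $\pair{A}{B}<0$.
After adding a small multiple of $I$ to all $A_i$ and applying \eqref{congr}, we may assume $\bar A=I$.
By \eqref{bounded}, $\bar B\ne0$, so we may also assume $\Tr\bar B=1$.
These pairs stay bounded as $\kappa'$ decreases to $\kappa$.
A limit point $(A,B)$ satisfies
\[
A\in\cA,\quad B\in\cB(\kappa),\quad\bar A=I,\quad\bar B\ne0,\quad\pair{A}{B}=0,
\]
where the last equality uses the admissibility of $\kappa$.
Note that $A_i\ge\lambda^{-1}I$.

Put $\theta=\kappa/(1+\kappa)<1-t$ and $W_i=B_i+\kappa\bar B$, and rescale $B$ so that $\Tr\bar W=1$.
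Then $B_i=W_i-\theta\bar W$, and the sets $S$ of sizes one and two give
\begin{equation}\label{Wpos}
W_i\ge0,\qquad W_i+W_j\ge\theta\bar W\quad(i\ne j).
\end{equation}
The function $T\mapsto\avg_i\Tr TA_iT^*B_i$ on complex matrices is non-negative and vanishes at $T=I$.
Its derivative there is zero, so $\avg_iA_iB_i=0$, that is,
\begin{equation}\label{stat}
\avg_iA_iW_i=\theta\bar W.
\end{equation}
In particular, $\pair{A}{W}=\theta$.

Next, we estimate $\pair{A'}{B}$ for the tuple $A'$ of Lemma~\ref{second}.
Put $\sigma=\pair{D}{W}$ and $\sigma'=\pair{E}{W}$.
Lemma~\ref{slack} gives $\sigma\ge0$ and $\sigma'\le\lambda\sigma$.
By \eqref{stat} and \eqref{Di},
\begin{align*}
0\le\avg_i\Tr W_i(A_i-\theta I)M(A_i-\theta I)&=\avg_i\Tr W_iA_iMA_i-\theta^2\Tr\bar WM\\
&=2c\theta-1-\sigma-\theta^2\Tr\bar WM.
\end{align*}
Also, $A_i^{-1}\ge2\theta^{-1}I-\theta^{-2}A_i$ implies $\avg_i\Tr A_i^{-1}W_i\ge1/\theta$.
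These two estimates yield
\begin{equation}\label{est1}
\avg_i\Tr A_i^{-1}B_i\ge\frac1\theta-\theta\Tr\bar WM\ge\frac{2+\sigma}{\theta}-2c.
\end{equation}
Pairing the second inequality in \eqref{Wpos} with $D_{ij}\ge0$ and summing over $i\ne j$, we get $\theta\Tr\bar W\bar D\le\sigma+\sigma'$.
Since $\bar E=\bar D$,
\begin{equation}\label{est2}
\frac{\pair{D}{B}+(n-1)\pair{E}{B}}{n}\ge\frac{\sigma+(n-1)\sigma'}{n}-(\sigma+\sigma')\ge-\frac{\lambda+n-1}{n}\,\sigma.
\end{equation}
Now $\Tr\bar B=1-\theta$, $\pair{A}{B}=0$, and $\kappa$ is admissible.
Hence Lemma~\ref{second}, \eqref{est1} and \eqref{est2} give
\[
0\le\pair{A'}{B}\le2c(2-\theta)-\frac2\theta-\Bigl(\frac1\theta-\frac{\lambda+n-1}{n}\Bigr)\sigma.
\]
By \eqref{ct}, $t\ge(\lambda-1)/(\lambda+1)$, so
\[
\frac1\theta>\frac1{1-t}\ge\frac{\lambda+1}{2}\ge\frac{\lambda+n-1}{n}.
\]
It follows that $\theta(2-\theta)\ge1/c=1-t^2$, that is, $(1-\theta)^2\le t^2$.
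This contradicts $\theta<1-t$.
\end{proof}

Next, we treat the other case.
In Lemmas~\ref{scalar}--\ref{k>1}, we assume that the maximum in \eqref{kappa} is attained at an integer $k$ with $2\le k\le n/2$.
We write
\begin{gather*}
q=q_k,\qquad r=\frac{n-2k}{(n-2)q},\qquad g=\frac{1+t^2}{2}-rt,\\
\xi_-=-q+(k-1)t,\qquad \xi_+=q+(n-k-1)t,\\
w_\pm=1+r\xi_\pm,\qquad y_\pm=w_\pm-t(\xi_\pm+r).
\end{gather*}
The following lemma concerns only real numbers and is proved in the Appendix.

\begin{lemma}\label{scalar}
We have $0\le r\le1$ and $w_\pm>0$.
Moreover, there is a number $z>0$ such that, for both signs,
\begin{equation}\label{disc}
(g+zw_\pm)^2+(c^2-1)z^2w_\pm^2\le4zw_\pm y_\pm.
\end{equation}
\end{lemma}

The sets $S$ of size $k$ enter through the next inequality.

\begin{lemma}\label{sos}
Let $\Omega\ge0$ and $G\in\Herm(d)^n$ satisfy $\bar G=0$ and $q\Omega+G_S\ge0$ whenever $|S|=k$.
Then, for all $U\in\Herm(d)^n$,
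\[
\avg_i\Tr\bigl[t^2\Omega+2t(G_i+r\Omega)U_i+(\Omega+rG_i)U_i^2\bigr]\ge0.
\]
\end{lemma}
\begin{proof}
Let $S$ be a uniformly random $k$-subset of $[n]$, and put $\nu_m=\binom km/\binom nm$.
Then
\begin{align*}
\Pr(i,j\in S)&=\nu_2+(\nu_1-\nu_2)\delta_{ij},\\
\Pr(i,j,l\in S)&=\nu_3+(\nu_2-\nu_3)(\delta_{ij}+\delta_{jl}+\delta_{il})+(\nu_1-3\nu_2+2\nu_3)\delta_{ij}\delta_{jl}.
\end{align*}
Here $n(\nu_1-\nu_2)=q^2$ and $n(\nu_1-3\nu_2+2\nu_3)=q^2(n-2k)/(n-2)=q^3r$.
Hence, for tuples with $\bar X=\bar Y=\bar Z=0$,
\[
\mathbb{E}X_S=0,\qquad\mathbb{E}X_SY_S=q^2\avg_iX_iY_i,\qquad\mathbb{E}X_SY_SZ_S=q^3r\avg_iX_iY_iZ_i.
\]
Taking $X_i=U_i-\bar U$ and $V=tI+r\bar U$, we obtain
\begin{align*}
0&\le\mathbb{E}\Tr(\Omega+G_S/q)(V+X_S/q)^2\\
&=\avg_i\Tr\bigl[\Omega(V^2+X_i^2)+G_i(VX_i+X_iV+rX_i^2)\bigr]\\
&=\avg_i\Tr\bigl[\Omega(t^2I+2trU_i+U_i^2)+G_i(2tU_i+rU_i^2)\bigr]-(1-r^2)\Tr\Omega\bar U^2.
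\end{align*}
Since $r^2\le1$, the last term may be dropped.
\end{proof}

\begin{lemma}\label{k>1}
The number $\kappa_*=q/t-k$ is admissible.
\end{lemma}
\begin{proof}
Let $A\in\cA$ and $B\in\cB(\kappa_*)$.
By continuity and \eqref{congr}, we may assume that all $A_i$ are positive definite and that $M=cI$.
Put
\[
H_i=A_i-I,\quad Z_i=\frac{D_i}{c},\quad K_i=\frac{Z_iA_i^{-1}+A_i^{-1}Z_i}{2},\quad L_i=A_i^{-1}Z_iA_i^{-1}.
\]
By Lemma~\ref{slack}, $Z_i=2A_i-A_i^2-\bar A/c\ge0$.
Using $1/c=1-t^2$ and $M=cI$, we find that
\begin{equation}\label{HK}
H_i^2=t^2I-(1-t^2)\bar H-Z_i,\qquad \bar K=-2\bar H.
\end{equation}
Averaging $A_i+c^{-2}A_i^{-1}\ge2c^{-1}I$ gives $\bar A\ge c^{-1}I$.
Hence
\[
0\le L_i\le2A_i^{-1}-I-c^{-2}A_i^{-2}=(c^2-1)I-(cI-c^{-1}A_i^{-1})^2\le(c^2-1)I,
\]
and so $L_i^2\le(c^2-1)L_i$.
Take $z$ from Lemma~\ref{scalar}, and set $\delta=(c^2-1)z^2/4$ and $U_i=H_i+zL_i/2$.
Since $H_iL_i+L_iH_i=2(K_i-L_i)$,
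\begin{equation}\label{U2}
U_i^2\le t^2I-(1-t^2)\bar H-Z_i+z(K_i-L_i)+\delta L_i.
\end{equation}

Now put $\Omega=\bar B$ and $G_i=t(B_i-\Omega)$.
The condition $B\in\cB(\kappa_*)$ reads
\[
\bigl(q+(|S|-k)t\bigr)\Omega+G_S\ge0\quad(S\subset[n]).
\]
The sets of size $k$ give the hypothesis of Lemma~\ref{sos}.
The sets of sizes $1$ and $n-1$ give $\xi_-\Omega\le G_i\le\xi_+\Omega$.
Thus the matrices
\[
P_i^+=\frac{G_i-\xi_-\Omega}{\xi_+-\xi_-},\qquad P_i^-=\frac{\xi_+\Omega-G_i}{\xi_+-\xi_-}
\]
are positive semi-definite, and they satisfy $\Omega=\sum_\pm P_i^\pm$ and $G_i=\sum_\pm\xi_\pm P_i^\pm$.
Consequently,
\[
W_i\coloneqq\Omega+rG_i=\sum_\pm w_\pm P_i^\pm\ge0,\qquad Y_i\coloneqq W_i-t(G_i+r\Omega)=\sum_\pm y_\pm P_i^\pm.
\]
Because $W_i\ge0$, we can insert \eqref{U2} into Lemma~\ref{sos}.
This gives
\begin{multline*}
2t^2\Tr\Omega+2t\pair{H}{G}+(2tr-1+t^2)\Tr\Omega\bar H\\
\ge\avg_i\Tr\bigl[W_iZ_i-zW_iK_i+(zY_i-\delta W_i)L_i\bigr].
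\end{multline*}
We have $\pair{A}{B}=\Tr\Omega(I+\bar H)+\pair{H}{G}/t$.
Hence the left-hand side equals $2t^2\pair{A}{B}-2g\Tr\Omega\bar H$, which is $2t^2\pair{A}{B}+g\Tr\Omega\bar K$ by \eqref{HK}.
Therefore
\[
2t^2\pair{A}{B}\ge\avg_i\sum_\pm\Tr P_i^\pm\bigl[w_\pm Z_i-(g+zw_\pm)K_i+(zy_\pm-\delta w_\pm)L_i\bigr].
\]
With $\alpha_\pm=(g+zw_\pm)/(2w_\pm)$, the matrix in brackets is
\[
w_\pm(I-\alpha_\pm A_i^{-1})Z_i(I-\alpha_\pm A_i^{-1})+(zy_\pm-\delta w_\pm-\alpha_\pm^2w_\pm)L_i.
\]
The coefficient of $L_i$ is non-negative by \eqref{disc}.
This matrix is therefore positive semi-definite, and $\pair{A}{B}\ge0$.
\end{proof}

\begin{proof}[Proof of Theorem~$\ref{trace}$]
If the maximum in \eqref{kappa} is attained at $k=1$, then $\kappa_*=1/t-1$ and Lemma~\ref{k=1} applies.
Otherwise, Lemma~\ref{k>1} applies.
\end{proof}

\section{Concrete extremal tuples and their classical simulation}\label{concrete}
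For $n=3$ and $n=4$, we may take $d=2$ in \eqref{clifford}.
The Bloch vectors then form an equilateral triangle or a regular tetrahedron of circumradius $t$.
The triangle is one of the tuples shown to lie outside $\EC_3(\epsilon)$ in \cite[Section~6]{Yoshida1}, and the tetrahedron is the mechanism of \cite{Nam} for four inputs.
By Theorem~\ref{upper}, no mechanism with the same $n$ and $\epsilon$, in any dimension, is harder to simulate than these qubit mechanisms.

For every $n$, an optimal simulation of \eqref{clifford} can be written down, and it explains the integer $k$ in \eqref{kappa}.
Let $k$ attain the maximum.
On input $i$, the data owner releases a $k$-subset $S\subset[n]$ with probability $p_i(S)$ proportional to $e^{\epsilon_*}$ if $i\in S$, and to $1$ otherwise.
The analyst prepares $\sigma_S=(I+\Gamma_S/q_k)/d$, which is a density matrix by Lemma~\ref{cliff}.
For a uniformly random $k$-subset, $\mathbb{E}\Gamma_S=0$ and $\mathbb{E}[\mathbf{1}_{i\in S}\Gamma_S]=q_k^2\Gamma_i/n$.
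Hence
\[
\sum_Sp_i(S)\Gamma_S=\frac{q_k^2}{\kappa_*+k}\Gamma_i=tq_k\Gamma_i,
\]
and so $\sum_Sp_i(S)\sigma_S=\rho_i$.

\section{Conclusion}
We have shown that $\cE_n(\epsilon)=[\epsilon_*,\infty)$ for all $n\ge2$ and $\epsilon>0$, which replaces the bounds \eqref{old} by an equality.
Two questions remain.
First, our extremal tuple has dimension exponential in $n$, and we do not know the optimal parameter when the dimension is fixed and $n$ is large.
Second, Theorem~\ref{upper} is proved by duality.
A classical simulation of a given tuple can be found from the semidefinite program in the proof of Lemma~\ref{dual}, but that program has $2^n$ matrix variables, and a direct construction would be useful.

\section*{Appendix}
\setcounter{equation}{0}
\renewcommand{\theequation}{A.\arabic{equation}}
This appendix contains the elementary estimates behind Lemma~\ref{scalar}.

\begin{proof}[Proof of Lemma~$\ref{scalar}$]
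Recall that $2\le k\le n/2$.
Put
\[
a=k-1,\quad b=n-k-1,\quad s=\frac2{n-2},\quad\beta=qr=\frac{b-a}{a+b},\quad\tau=q(2t-r)=2qt-\beta.
\]
Then $1\le a\le b$, $0\le\beta<1$, and
\begin{gather*}
1-\beta=as,\qquad1+\beta=bs,\qquad q^2=1+\frac{ab}{a+b+1}\le a+1,\\
w_-=a(s+rt)>0,\qquad w_+=b(s+rt)>0.
\end{gather*}
Also, $r\ge0$ and
\[
r^2=\frac{(n-2k)^2(n-1)}{(n-2)^2k(n-k)}\le\frac{(n-4)(n-1)}{(n-2)^2k}\le\frac12.
\]

\textit{Step 1: consequences of the choice of $k$.}
Since $k$ maximizes $q_k/t-k$ over $0\le k\le n$, we have $1\le q_{k-1}\le q-t$ and $q_{k+1}\le q+t$.
Squaring gives
\[
2qt-t^2\le1-\frac{2a}{n-1},\qquad 2qt+t^2\ge\beta-\frac{1+\beta}{n-1}\ge\beta-s.
\]
The first inequality and $q\ge1+t$ imply
\begin{equation}\label{A1}
\frac{2a}{n-1}\le1-2t-t^2.
\end{equation}
The two inequalities, together with \eqref{A1} and $n\ge4$, also imply
\begin{equation}\label{A2}
-(t^2+s)\le\tau\le t^2+\frac{2a}{(n-1)(n-2)}\le\frac{(1-t)^2}{2}.
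\end{equation}
By \eqref{A1}, $t<\sqrt2-1$, $ct<1/2$ and $c<1.21$.
Hence
\[
g\ge\frac{1-\sqrt2\,t+t^2}{2}>0.29,\qquad cg\le\frac{c(1+t^2)}{2}<1.
\]
If $\tau<0$, then $2t<r\le1/\sqrt2$, and we have the stronger bounds
\begin{equation}\label{A3}
t^2<1/8,\qquad c<8/7,\qquad g>5/16.
\end{equation}
Finally, $q_{k-1}^2\ge(1-1/k)q^2$ gives $t/q\le1-\sqrt{1-1/k}\le1/(2k-1)$, so $2at\le q$.

\textit{Step 2: reduction to three inequalities.}
Put $\eta_\pm=t^2+\tau\xi_\pm/q$.
Then $2y_\pm=w_\pm+2g-\eta_\pm$, and \eqref{disc} is equivalent to
\[
\frac{g^2}{zw_\pm}+c^2zw_\pm+2\eta_\pm\le2w_\pm+2g.
\]
We choose $z=g/(cw_-)$.
Since $c-1=ct^2$, the inequality for the minus sign becomes
\begin{equation}\label{I}
cgt^2\le w_--\eta_-.
\end{equation}
The inequality for the plus sign becomes
\[
\frac{cga}{b}+\frac{cg}{w_-}w_++2\eta_+\le2w_++2g.
\]
Because $(1-\beta)b=2ab/(a+b)\le2q^2$, we have $\xi_+/q-w_+=(1-\beta)bt/q-\beta\le\tau$.
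Thus $\eta_+\le t^2+\tau_0w_++\tau_0^2$, where $\tau_0=\max\{\tau,0\}$.
The inequality for the plus sign therefore follows from
\begin{gather}
cg/w_-+2\tau_0\le2,\label{II}\\
2t^2+2\tau_0^2\le g(2-ca/b).\label{III}
\end{gather}

\textit{Step 3: proof of \eqref{I}.}
Using $rt=2t^2-\tau t/q$, we get
\[
w_--\eta_-=as+(2a-1)t^2+\tau(1-2at/q).
\]
If $\tau\ge0$, this is at least $t^2$.
If $\tau<0$ and $a\ge2$, it is at least $2s+3t^2-(t^2+s)\ge t^2$ by \eqref{A2}.
In both cases, \eqref{I} follows from $cg<1$.

Let $\tau<0$ and $a=1$.
Then $q\le\sqrt2$, and \eqref{A2} gives
\[
w_--\eta_-\ge2t(t^2+s)/q\ge\sqrt2\,t(t^2+s).
\]
Since $r>2t$, we have $cg\le c(1-3t^2)/2\le1/2-t^2$.
It remains to check that $\sqrt2(t^2+s)\ge t(1/2-t^2)$.
For $t\ge0.3$, this follows from $\sqrt2\,t>0.42>1/2-t^2$.
For $t\le0.3$, the inequality $1-s=\beta\le2qt+t^2+s$ gives
\[
t^2+s\ge\frac{1+t^2}{2}-\sqrt2\,t>0.12,
\]
and $0.12\sqrt2>0.15\ge t/2$.

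\textit{Step 4: proof of \eqref{II}.}
We have $w_-=1-\beta+art$ and $q^2rt=\beta(\beta+\tau)/2$.
Using $a\ge q^2-1$ and $a\ge q^2/2$, respectively, we obtain
\[
2(w_--g)\ge(1-\beta)^2+\beta\tau-t^2,\qquad w_-\ge1-\beta+\frac{\beta(\beta+\tau)}{4}.
\]
If $\tau<0$, the first inequality and \eqref{A2} give $2(g-w_-)\le2t^2+s\le rt+s\le w_-$.
By \eqref{A3}, $cg/w_-\le(8/7)(3/2)<2$.

If $\tau\ge0$, the second inequality gives $w_-\ge(1-\beta/2)^2\ge1/4$.
The first then gives $g/w_-\le1+2t^2$.
By \eqref{A2} and $ct<1/2$,
\[
\frac{cg}{w_-}+2\tau\le1+3ct^2+(1-t)^2\le2-\frac t2+t^2\le2.
\]

\textit{Step 5: proof of \eqref{III}.}
If $\tau<0$, then \eqref{A3} gives $2t^2<1/4<(5/16)(6/7)<g(2-c)$, which suffices because $a\le b$.

Let $\tau\ge0$.
By \eqref{A2}, the left-hand side of \eqref{III} is at most the convex function $\phi(t)=2t^2+(1-t)^4/2$.
Suppose that $t\le0.3$.
The inequality $8t^2+(1-t)^4\le1$ holds at $t=0$ and $t=0.3$, and hence between them.
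Since $r\le2t$,
\[
g(2-c)\ge\frac{(1-3t^2)(1-ct^2)}{2}\ge\frac{1-4t^2}{2}\ge\phi(t).
\]
Suppose that $0.3\le t<\sqrt2-1$.
Checking the two endpoints shows that $\phi(t)<0.41$.
From $n-1\le3b$ and \eqref{A1}, we get $a/b\le\frac32(1-2t-t^2)\le0.465$.
Therefore
\[
g(2-ca/b)>0.29\,(2-1.21\cdot0.465)>0.41>\phi(t).\qedhere
\]
\end{proof}

\end{document}
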